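# Pairwise Decomposition of Pursuit Evasion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Festa and Vinter gave criteria under which the value of a differential game, whose target is a union of subsets, is the lower envelope of the values for the separate subsets. In a pursuit game this means that the pursuers gain nothing by cooperating. We ask whether a team can gain when no two of its members can, from any initial state. We treat minimum time games in which the players have independent dynamics, the evader's velocity sets are convex with smooth relative boundary, and the one-on-one values are finite, locally Lipschitz off the target and tend to zero at capture. For these games the answer is no: decomposition for all pairs and decomposition for all teams are both equivalent to a local condition on segments. For identical pursuers they are also equivalent to the existence of an optimal open loop evasion policy that depends on the pursuers' states only through the value. Examples show that neither the smoothness nor the independence can be omitted.

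## 1. Introduction

We investigate when a decomposition of a differential game, in the sense of Festa and Vinter [7], can be verified two targets at a time. The state $z\in\mathbb R^n$ obeys
$$\dot z(t)=f(z(t),a(t),b(t)),$$
where the open loop policies $a(\cdot)$ and $b(\cdot)$ of the two players are measurable functions with values in sets $A$ and $B$. We are given closed targets $\mathcal T_1,\dots,\mathcal T_m$, and $\tau_j\in[0,\infty]$ denotes the first entry time into $\mathcal T_j$. Let $\Phi$ be the set of non-anticipative maps $b(\cdot)\mapsto a(\cdot)$, as in [5]. For a nonempty index set $J$, the upper value of the game with target $\bigcup_{j\in J}\mathcal T_j$ is
$$u_J(z)=\sup_{\phi\in\Phi}\ \inf_{b(\cdot)}\ \min_{j\in J}\tau_j .$$
Write
$$u_j=u_{\{j\}},\qquad \bar u_J=\min_{j\in J}u_j,\qquad \Omega_J=\mathbb R^n\setminus\bigcup_{j\in J}\mathcal T_j .$$
Clearly $u_J\le\bar u_J$. We say that $J$ *decomposes* if $u_J=\bar u_J$ on all of $\mathbb R^n$. Our hypotheses are:

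**(H1)** $A$ and $B$ are compact subsets of Euclidean spaces. The function $f$ is continuous, and is Lipschitz continuous in $z$ uniformly in $(a,b)$.

**(H2)** Each $u_j$ is finite and locally Lipschitz on $\mathbb R^n\setminus\mathcal T_j$, and $u_j(z(t))\to0$ as $t\uparrow\tau_j$ along every trajectory with $0<\tau_j<\infty$.

The associated Hamilton-Jacobi-Isaacs equation is
$$F(z,Du)=0,\qquad F(z,p)=-1-\min_{b\in B}\max_{a\in A}\,p\cdot f(z,a,b).\tag{1}$$

The main criterion of [7], called there (E), requires $F\le0$ at all convex combinations of limiting supergradients of the minimizing $u_j$'s. It is sufficient for decomposition, and it is necessary when the $u_j$'s are $C^1$. The examples of [7] include a game with several pursuers which decomposes because full thrust is optimal for the evader whatever the pursuers do. They also include a game in which decomposition fails for two pursuers. This suggests two questions. Is a failure of decomposition always witnessed by two pursuers? And is an evader who can ignore the pursuers the only possible cause of success?

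We answer both questions, under (H1) and (H2), for players with independent dynamics and an evader whose velocity sets are convex and smooth. This covers control affine evaders whose control ranges over an interval or an ellipsoid.

* If every pair of pursuers decomposes, then so does every team (Prop. 3.1). This holds in all dimensions, for nonlinear dynamics and nonconvex capture sets.
* Two identical pursuers decompose exactly when, for each evader state and each $\theta>0$, a single open loop policy avoids until time $\theta$ every pursuer whose one-on-one value is at least $\theta$ (Prop. 3.2).

The difficulty is that value functions are seldom $C^1$. Without differentiability (E) is not necessary, even in very simple games of this class, so it cannot be deduced from the decomposition of pairs. We replace it by a condition (S), which involves only two value functions at a time. Section 2 shows that (S) is sufficient in every game satisfying (H1) and (H2). Section 3 shows that it is necessary in the pursuit games just described.

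## 2. A Segment Condition for the Lower Envelope of a Family of Viscosity Subsolutions

We write $D^+u$ and $D^-u$ for the Fréchet super- and subdifferentials. A continuous $u$ is a subsolution of (1) if $F(z,p)\le0$ for all $p\in D^+u(z)$, and a supersolution if $F(z,p)\ge0$ for all $p\in D^-u(z)$. The limiting superdifferential $\partial^Lu(z)$ consists of the limits of sequences $p_k\in D^+u(z_k)$ with $z_k\to z$.

By dynamic programming, if $u_J$ is finite and continuous on $\Omega_J$, then it is a viscosity solution of (1) there [1, Ch. VIII], [11]. In the other direction we have the following lemma, proved in the appendix.

**Lemma 2.1.** *Assume (H1). Let $w:\mathbb R^n\to[0,\infty)$ vanish outside $\Omega_J$ and be a locally Lipschitz subsolution of (1) on $\Omega_J$. Suppose that $w$ tends to zero along every trajectory as it first leaves $\Omega_J$. Then for each initial state $z_0$ and each $\varepsilon>0$ there is $\phi\in\Phi$ such that*
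$$w(z(t))\ge w(z_0)-t-\varepsilon\quad\text{for all }t\ge0\text{ and all }b(\cdot).$$
*In particular $u_J\ge w$.*

Consequently, under (H1) and (H2),
$$J\text{ decomposes}\iff \bar u_J\text{ is a subsolution of (1) on }\Omega_J.\tag{2}$$

The directions in which the $a$-player can alter the velocity form the subspace
$$\Xi(z)=\operatorname{span}\{f(z,a,b)-f(z,a',b)\mid a,a'\in A,\ b\in B\}.$$

**Definition 2.2.** Two continuous functions $u_1,u_2$ on an open set $\Omega$ satisfy the *segment condition* (S) if, for every $z^*\in\Omega$ and $e\in\Xi(z^*)$,
$$\limsup_{z\to z^*,\ s,s'\downarrow0}\ \frac{\min\{u_1(z),u_2(z)\}-\max\{u_1(z+se),\,u_2(z-s'e)\}}{s+s'}\le0 .\tag{S}$$

**Proposition 2.3.** *Assume (H1). Let $u_1,\dots,u_m$ be any locally Lipschitz subsolutions of (1) on an open set $\Omega$. If every pair $u_i,u_j$ with $i\ne j$ satisfies (S), then $\min_ju_j$ is a subsolution of (1) on $\Omega$.*

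**Comments.**

(i): Condition (S) is symmetric in $u_1,u_2$, and it holds automatically where $u_1(z^*)\ne u_2(z^*)$. It forbids a ridge of the envelope, across a direction in $\Xi$, with $u_1$ falling on one side and $u_2$ on the other. For $C^1$ functions it says that $(\nabla u_1\cdot e)(\nabla u_2\cdot e)\ge0$ for all $e\in\Xi$, wherever $u_1=u_2$.

(ii): For optimal control problems $\Xi=\{0\}$, so (S) always holds. We then recover the familiar property of convex Hamiltonians [2].

(iii): Condition (S) does not supersede (E) in general games. In the first example of Section 3.3 all pairs satisfy (E) and violate (S).

Two standard tools are used, here and in Section 3.

*Monotonicity.* Let $U:\mathbb R^n\to\mathbb R$ be Lipschitz, let $V$ be nonempty, compact and convex, and let $c\in\mathbb R$. Suppose that $\max_{\alpha\in V}p\cdot\alpha\ge c$ for all $\zeta$ and all $p\in D^+U(\zeta)$. Then
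$$\text{for all }\zeta\text{ and }s>0\text{ there is }\alpha\in V\text{ with }\ U(\zeta+s\alpha)\ge U(\zeta)+cs.\tag{3}$$
This is the weak decrease theorem [3, Ch. 4, Thm. 6.1], applied to $ct-U(\zeta)$ and the constant multifunction $\{1\}\times V$.

*Rescaling.* Take $z_k\to z^*\in\Omega$ and positive numbers $\rho_k\to0$, and put
$$U_j^k(\zeta)=\frac{u_j(z_k+\rho_k\zeta)-\min\{u_1(z_k),u_2(z_k)\}}{\rho_k},\qquad j=1,2.\tag{4}$$
Let $L>0$ be a Lipschitz constant for $u_1,u_2$ near $z^*$. Along a subsequence, each $U_j^k$ converges locally uniformly, either to $+\infty$ or to an $L$-Lipschitz function $U_j$ on $\mathbb R^n$. By stability [1, Ch. II], a viscosity inequality satisfied near $z^*$ by $u_1$, $u_2$ or their minimum passes to the corresponding finite limit, with the Hamiltonian frozen at $z^*$.

**Proof of Prop. 2.3.** The numerator in (S) for the pair $\min\{u_1,u_2\},u_j$ is at most the larger of the numerators for the pairs $u_1,u_j$ and $u_2,u_j$. By induction, it therefore suffices to treat $m=2$. Suppose that $\bar u=\min\{u_1,u_2\}$ is not a subsolution.

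*Step 1: rescaling where the violation is largest.* There are $z^*\in\Omega$ and $b\in B$ such that the Hamiltonian
$$H(z,q)=-1-\max_{a\in A}q\cdot f(z,a,b)\ \le F(z,q)$$
satisfies
$$\delta:=\max\{H(z^*,q)\mid q\in\partial^L\bar u(z^*)\}>0 .$$
Let $p$ attain the maximum. Take $z_k\to z^*$ and $p_k\in D^+\bar u(z_k)$ with $p_k\to p$. Choose $\rho_k\le k^{-2}$ so small that
$$\bar u(z_k+\rho_k\zeta)-\bar u(z_k)\le\rho_k(p_k\cdot\zeta+1/k)\quad\text{for }|\zeta|\le k .$$
Pass to the limit in (4), and put $U=\min\{U_1,U_2\}$. Then $U(0)=0$ and $U(\zeta)\le p\cdot\zeta$.

Each finite $U_j$ satisfies $H(z^*,DU_j)\le0$ in the viscosity sense. The function $U$ does not, since $p\in D^+U(0)$. Hence both $U_j$ are finite. By the definition of $\delta$, for each $\varepsilon>0$ we have $H(z,D\bar u)\le\delta+\varepsilon$ near $z^*$. Thus $H(z^*,DU)\le\delta$.

Let $\alpha^*$ maximize $p\cdot\alpha$ over $V=\operatorname{co}f(z^*,A,b)$, so that $p\cdot\alpha^*=-1-\delta$. Put $\Xi=\Xi(z^*)$ and $W=V-\alpha^*\subset\Xi$. Let $\ell(\xi)=p\cdot\xi$ for $\xi\in\Xi$, and note that $\ell\le0$ on $W$. On $\mathbb R\times\Xi$ define
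$$v_j(t,\xi)=U_j(t\alpha^*+\xi)+t,\qquad v=\min\{v_1,v_2\}.$$
Then
$$v(0,0)=0,\qquad v(t,\xi)\le\ell(\xi)-\delta t.\tag{5}$$
By (3), for all $(t,\xi)$ and $s>0$,
$$\max_{w\in W}v_j(t+s,\xi+sw)\ge v_j(t,\xi),\qquad j=1,2,\tag{6}$$
$$\max_{w\in W}v(t+s,\xi+sw)\ge v(t,\xi)-\delta s.\tag{7}$$
Fix $K>0$ such that $|v_j(t+s,\xi+sw)-v_j(t,\xi)|\le Ks$ for all $w\in W$.

In the limit, (S) becomes
$$v(t,\xi)\le\max\{v_1(t,\xi_1),v_2(t,\xi_2)\}\quad\text{for }\xi\in[\xi_1,\xi_2].\tag{8}$$
This has two consequences.

**(a)** If $v_1(t,\xi_1)<c$ and $v_2(t,\xi_2)<c$, then $\max_jv_j(t,\omega)<c$ for some $\omega\in[\xi_1,\xi_2]$. Indeed, the two open sets $\{v_j(t,\cdot)<c\}$ cover the segment, and both meet it.

**(b)** If $\max_jv_j(t,\omega)<c\le v(t,\xi)$, then $v(t,\xi+\lambda(\xi-\omega))\ge c$ for all $\lambda\ge0$. Otherwise (8) would fail at $\xi$.

*Step 2: the case $\ell=0$.* Let $\Gamma_t=\{\xi\mid v(t,\xi)\ge-\delta t\}$, and write $\mathbb B(\xi,r)$ for closed balls in $\Xi$. We claim that there is $r>0$ such that, for every $t$ and $\xi\in\Gamma_t$, some $\omega\in\xi+W$ satisfies
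$$\max_jv_j(t+1,\cdot)<-\delta(t+1)\quad\text{on }\mathbb B(\omega,r).\tag{9}$$

Put $s=\delta/K$. By (6) we can choose $\xi_1\in\xi+W$, and then $\xi_1'\in\xi_1+sW$, such that
$$v_2(t+1,\xi_1)\ge-\delta t,\qquad v_1(t+1+s,\xi_1')\ge v_1(t+1,\xi_1).$$
Now $v_2(t+1+s,\xi_1')\ge-\delta(t+1)>-\delta(t+1+s)$. So it is $v_1$ that obeys the bound (5) at this point, and therefore
$$v_1(t+1,\xi_1)\le-\delta(t+1+s).$$
In the same way, $v_2(t+1,\xi_2)\le-\delta(t+1+s)$ for some $\xi_2\in\xi+W$. Apply (a) with $c=-\delta(t+1+s/2)$. Since $W$ is convex, we obtain (9) with $r=\delta s/(2L)$.

By (7) there is also a point $\xi^+\in(\xi+W)\cap\Gamma_{t+1}$. Applying (b) to $\xi^+$ and each point of $\mathbb B(\omega,r)$ gives
$$\mathbb B\big(\xi^++\lambda(\xi^+-\omega),\ \lambda r\big)\subset\Gamma_{t+1}\quad\text{for all }\lambda\ge0.\tag{10}$$
The centre of this ball is within distance $(1+2\lambda)R$ of $\xi$, where $R=\max_{w\in W}|w|$.

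Since $0\in\Gamma_0$, (10) shows that $\Gamma_1$ contains balls of every radius. Take $\lambda=R/r$, and choose $\xi$ with $\mathbb B(\xi,(1+2\lambda)R)\subset\Gamma_1$. Using (10) again, we find $\xi'\in\Gamma_1$ with $\mathbb B(\xi',R)\subset\Gamma_2$. But (9), applied to $\xi'$, gives a point of $\xi'+W$ outside $\Gamma_2$. This is a contradiction.

*Step 3: the case $\ell\ne0$.* Define
$$M(t,\sigma)=\sup\{v(t,\xi)\mid\ell(\xi)\le\sigma\}.$$
By (5), $M(t,\sigma)\le\sigma-\delta t$ and $M(0,0)=0$. The function $M$ is Lipschitz, and nondecreasing in $\sigma$. By (7), and since $\ell\le0$ on $W$, the function $M+\delta t$ is nondecreasing in $t$. Hence $M(t,0)=-\delta t$ for $t\ge0$.

Let $L'$ be a Lipschitz constant for $M$. On the strip $Q=[0,1]\times[-\varepsilon,0]$ these facts give
$$\iint_QM_\sigma\ge\varepsilon,\qquad\iint_Q(M_t+\delta)\le L'\varepsilon^2 ,$$
and both integrands are nonnegative. So $M_\sigma>0$ on a subset of $Q$ of measure at least $\varepsilon/L'$, while $M_t\ge0$ on a subset of measure at most $L'\varepsilon^2/\delta$. Taking $\varepsilon$ small, we conclude that
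$$M_t<0<M_\sigma\quad\text{on a set of positive measure}.\tag{11}$$

Next, the two closed sets
$$Z_j=\{(t,\sigma)\mid v_j(t,\xi)\ge M(t,\sigma)\text{ whenever }\ell(\xi)=\sigma\}$$
cover $\mathbb R^2$. To see this, suppose $(t,\sigma)$ lies in neither. Then (a) gives $c<M(t,\sigma)$ and $\omega$ with $\ell(\omega)=\sigma$ and $\max_jv_j(t,\omega)<c$. Move $\omega$ slightly so that $\ell(\omega)>\sigma$. Take $\xi$ with $\ell(\xi)\le\sigma$ and $v(t,\xi)\ge c$. By (b), $v(t,\cdot)\ge c$ on a ray along which $\ell\to-\infty$, contrary to (5).

After relabelling if necessary, (11) therefore provides a density point $(t_0,\sigma_0)$ of $Z_2$ at which $M$ is differentiable, with $M_t=-\gamma<0$ and $M_\sigma=\mu>0$. Put $M_0=M(t_0,\sigma_0)$ and
$$\Lambda(t,\xi)=M_0+\mu(\ell(\xi)-\sigma_0)-\gamma(t-t_0),\qquad\Delta=|t-t_0|+|\ell(\xi)-\sigma_0| .$$
As $\Delta\to0$ we have, uniformly in $\xi$,
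$$v\le\Lambda+o(\Delta),\qquad v_2\ge\Lambda-o(\Delta).\tag{12}$$
The first estimate follows from $v(t,\xi)\le M(t,\ell(\xi))$. The second holds because $(t,\ell(\xi))$ is within $o(\Delta)$ of $Z_2$, and $v_2$ and $M$ are Lipschitz.

For small $h>0$ choose $\xi_0$ with $\ell(\xi_0)\le\sigma_0$ and $v(t_0,\xi_0)\ge M_0-h^2$. Since $M(t_0,\cdot)$ is nondecreasing and $\mu>0$, we have $\sigma_0-\ell(\xi_0)=O(h^2)$. Put $h'=\gamma h/K$, $t_1=t_0+h$ and $t_2=t_1+h'$. By (6) there are $\xi_1\in\xi_0+hW$ and $\xi_2\in\xi_1+h'W$ with
$$v_1(t_1,\xi_1)\ge M_0-h^2,\qquad v_2(t_2,\xi_2)\ge v_2(t_1,\xi_1).$$
At both points $\Delta=O(h)$. Also $\Lambda_1:=\Lambda(t_1,\xi_1)\le M_0-\gamma h$. Hence
$$v_1(t_2,\xi_2)\ge M_0-h^2-Kh'\ge\Lambda_1-h^2,\qquad v_2(t_2,\xi_2)\ge\Lambda_1-o(h).$$
On the other hand, the first part of (12) gives
$$v(t_2,\xi_2)\le\Lambda_1-\gamma^2h/K+o(h).$$
These bounds are incompatible for small $h$. ∎

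## 3. Pursuit Evasion Games

Target decomposition was applied to games with many pursuers in [6], [7]. A different reduction is known for reach-avoid games with simple motions, a convex goal region and pursuers no slower than the evader. There the evader's dominance regions are convex, and $d$ pursuers determine the outcome in $\mathbb R^d$. See [13], and [14] for a systematic treatment through Helly's theorem. Those results bound the size of a decisive coalition at one state. Ours assumes a property of pairs at all states, and it needs neither dominance regions nor a bound on the dimension. Exact decompositions of two-player values for tasks performed in successive stages are obtained in [8]. None of these papers reduces the decomposition of a team to that of its pairs.

From now on $z=(x,y_1,\dots,y_m)$. The evader is the $a$-player, the pursuers together form the $b$-player, and
$$\dot x=f_0(x,a),\qquad\dot y_j=f_j(y_j,b_j),\qquad B=B_1\times\dots\times B_m,\qquad\mathcal T_j=\{z\mid(x,y_j)\in\mathcal C_j\},\tag{13}$$
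with closed capture sets $\mathcal C_j$. Pursuers outside $J$ have no effect on $u_J$, since a strategy can either ignore their controls or treat them as fixed. In particular $u_j$ depends only on $(x,y_j)$. We assume:

**(H3)** Each set $f_0(x,A)$ is convex and, within its affine hull, has just one supporting hyperplane at each relative boundary point.

The space $\Xi(z)$ consists of the displacements of $x$ parallel to this affine hull.

### 3.1 A Game With Independent Pursuers

**Proposition 3.1.** *Consider the game (13) under (H1)–(H3). The following are equivalent.*

*(a): Every pair $\{i,j\}$ decomposes.*

*(b): For all $i\ne j$, the functions $u_i,u_j$ satisfy (S) on $\Omega_{\{i,j\}}$.*

*(c): Every nonempty $J\subset\{1,\dots,m\}$ decomposes.*

**Comments.**

(i): Condition (E) cannot take the place of (S). Let $\dot x=a$ with $|a|\le1$, let $\dot y_j=b_j\in[-2,2]$ for $j=1,2$, and let capture occur when $y_j\ge|x|$. Then $u_j=(|x|-y_j)_+$. The pair decomposes, since the evader can run radially outwards. However, at $x=0$, $y_1=y_2<0$, any unit vector $e$ gives limiting supergradients $(e,-1,0)$ of $u_1$ and $(-e,0,-1)$ of $u_2$. At their midpoint $F=1$.

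(ii): In the overtaking game of [7, Sec. 3.2], $\Xi$ is the axis of the evader's velocity variable. Condition (S) is immediate from the monotonicity in that variable established there.

(iii): The implication (a) ⇒ (c) extends to several independent evaders, each satisfying (H3), when the game ends at the first capture. Assume (H1) and (H2), and suppose that every two-on-one subgame decomposes. By the proposition, each evader can survive against all the pursuers to within $\varepsilon$ of its least one-on-one value. The evaders can use these strategies simultaneously, so the whole game decomposes.

**Proof of Prop. 3.1.** Prop. 2.3 and (2) give (b) ⇒ (c), and (c) ⇒ (a) is trivial.

To prove (a) ⇒ (b), we let each of two pursuers play against its own fictitious evader, while the fictitious evaders close in on the real one from opposite sides. The device borrows from control with a guide [9] and from parallel pursuit [10].

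Suppose that $\{1,2\}$ decomposes but (S) fails at some $z^*=(x^*,y_1^*,\dots,y_m^*)$ and $e\in\Xi(z^*)$. Then $e\neq0$. We may take $|e|=1$ and regard $e$ as a displacement of $x$. The quotient in (S) is at least some $c>0$ along a sequence $z_k,s_k,s_k'$.

Rescale as in (4), with $\rho_k=s_k+s_k'$. Each $U_j^k$ is negative somewhere in the unit ball, so both limits $U_j=U_j(\xi,\eta_j)$ are finite. Here $\xi$ and $\eta_j$ are the rescaled states of the evader and of pursuer $j$. Put $e_1=e$ and $e_2=-e$, and let $l_1,l_2\in[0,1]$ be subsequential limits of $s_k/\rho_k$ and $s_k'/\rho_k$. Then
$$U_j(0,0)\ge0,\qquad U_j(l_je_j,0)\le-c,\qquad j=1,2.\tag{14}$$
In particular $l_j>0$.

Put $V_0=f_0(x^*,A)$ and $V_j=\operatorname{co}f_j(y_j^*,B_j)$. The frozen Hamiltonian is
$$F(z^*,p)=-1-\max_{\alpha\in V_0}p_0\cdot\alpha-\sum_j\min_{\beta\in V_j}p_j\cdot\beta .$$
Each $U_j$ is a supersolution of the frozen equation. By (2), $\min\{U_1,U_2\}$ is a subsolution. Apply (3) first to $-U_j$ with the evader's velocity fixed, and then to $\min\{U_1,U_2\}$ with the pursuers' velocities fixed. At every point, and for every $h>0$, we obtain
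$$\forall\alpha\in V_0\ \ \exists\beta_j\in V_j:\quad U_j(\xi+h\alpha,\eta_j+h\beta_j)\le U_j(\xi,\eta_j)-h,\tag{15}$$
$$\forall(\beta_1,\beta_2)\in V_1\times V_2\ \ \exists\alpha\in V_0:\quad\min_{j=1,2}U_j(\xi+h\alpha,\eta_j+h\beta_j)\ge\min_{j=1,2}U_j(\xi,\eta_j)-h.\tag{16}$$

Fix $0<\varepsilon<c/L$. We claim that there is $\kappa>0$ such that each $\alpha\in V_0$ admits an index $j(\alpha)\in\{1,2\}$ and a vector $d(\alpha)$ with
$$|d(\alpha)+e_{j(\alpha)}|<\varepsilon,\qquad\alpha+\kappa d(\alpha)\in V_0.\tag{17}$$
By (H3), the tangent cone to $V_0$ at $\alpha$ is $\Xi(z^*)$ or a closed half-space of it. So it contains $-e_1$ or $-e_2$. This cone is the closure of the cone generated by $\operatorname{ri}V_0-\alpha$. Hence $\alpha+\kappa d\in\operatorname{ri}V_0$ for some $\kappa>0$ and some $d$ within $\varepsilon$ of one of the $-e_j$. The same $d$ and $\kappa$ serve for all nearby points of $V_0$, and by convexity $\kappa$ may be decreased. The claim follows by compactness.

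We now construct a play with time step $h$. The real evader starts at $\xi^0=0$, the fictitious evaders at $\xi_j^0=l_je_j$, and the pursuers at $\eta_j^0=0$. Take any $\alpha^{-1}\in V_0$. Step $k=0,1,\dots$ consists of three moves, in this order.

1. The fictitious evader with index $j(\alpha^{k-1})$ uses the velocity $\alpha^{k-1}+\kappa d(\alpha^{k-1})$. We say that it *advances*. The other uses $\alpha^{k-1}$.
2. Pursuer $j$ answers fictitious evader $j$ according to (15), for $j=1,2$.
3. The real evader answers both pursuers according to (16). Its velocity is $\alpha^k$.

By (14)–(16), after $k$ steps
$$U_j(\xi^k,\eta_j^k)\ge-kh,\qquad U_j(\xi_j^k,\eta_j^k)\le-c-kh .$$
It follows that
$$|\xi_j^k-\xi^k|\ge c/L\quad\text{for all }k\text{ and }j=1,2.\tag{18}$$
On the other hand,
$$\xi_j^k-\xi^k=l_je_j+h(\alpha^{-1}-\alpha^{k-1})+h\kappa\sum d,$$
where the sum has one term for each advance of fictitious evader $j$. There is an advance at every step. So there is a first $k$ at which, for some $j$, the number $N$ of its advances satisfies $Nh\kappa\ge l_j$. Then $Nh\kappa<l_j+h\kappa$, and (17) gives
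$$|\xi_j^k-\xi^k|\le h\operatorname{diam}V_0+h\kappa+\varepsilon(1+h\kappa).$$
For small $h$ this contradicts (18). ∎

### 3.2 A Game With Identical Pursuers

Suppose now that $f_j$, $B_j$ and $\mathcal C_j$ do not depend on $j\ge1$. Write $u(x,y)$ for the one-on-one value.

**Proposition 3.2.** *Assume (H1)–(H3) and that the pursuers are identical. The following are equivalent.*

*(a): The game with two pursuers decomposes.*

*(b): The game with $m$ pursuers decomposes, for every $m$.*

*(c): For each evader state $x$ and each $\theta>0$ there is an open loop policy $a(\cdot)$ with the following property. For every $y$ with $u(x,y)\ge\theta$, and every policy of a pursuer starting at $y$, capture does not occur before time $\theta$.*

**Comment.** Take $\theta=u(x,y)$. If two pursuers never gain by cooperating, then the evader gains nothing from observing even a single pursuer. It needs to know only its own initial state and the value. The proof of decomposition in [7, Sec. 3.2] rests on a policy of this kind. The proposition shows that, under its hypotheses, every decomposition is explained by such policies.

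**Proof.** Prop. 3.1 gives (a) ⇒ (b). For (c) ⇒ (a), use the policy corresponding to $\theta=\min_ju(x,y_j)$. There is nothing to prove if this number is zero.

Assume (b), and fix $x$ and $\theta$. Since the velocity sets are convex, the set $X$ of evader trajectories on $[0,\theta]$ starting at $x$ is compact in the uniform norm [12, Ch. 2]. Take $\varepsilon>0$ and a pursuer trajectory $y(\cdot)$ with $u(x,y(0))\ge\theta$. Let $X(y(\cdot),\varepsilon)$ be the set of $x(\cdot)\in X$ such that
$$u(x(t),y(t))\ge\theta-\varepsilon-t\quad\text{on }[0,\theta].\tag{19}$$

This set is closed. Indeed, a limit of its elements satisfies (19) before its capture time, because $u$ is continuous off the capture set. By (H2), capture then cannot occur before $\theta-\varepsilon$. For $t\ge\theta-\varepsilon$, (19) is trivial.

Any finitely many of these sets have a common element. To see this, consider the game with one pursuer for each of the trajectories concerned. By (b) and (2), Lemma 2.1 applies to the lower envelope, whose initial value is at least $\theta$. Take the strategy it provides for the least of the $\varepsilon$'s. Its response to the given pursuer policies lies in all the sets.

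By compactness, some $x(\cdot)$ lies in every $X(y(\cdot),\varepsilon)$. It satisfies $u(x(t),y(t))\ge\theta-t>0$ for all $t<\theta$ and all the trajectories $y(\cdot)$ considered. This proves (c). ∎

### 3.3 Games in Which Pairs Do Not Suffice

We give two games satisfying (H1) and (H2), with any number $m\ge3$ of targets. In each, every proper subfamily decomposes but the full family does not.

**A velocity set with corners.** Let $x\in\mathbb R^m$ and $\dot x=-a$, where $a$ ranges over the simplex $\{a\mid a_j\ge0,\ \sum_ja_j=1\}$. Let $\dot y_j=b_j\in[-1,1]$, with capture when $y_j\ge x_j$. This game has the form (13) but violates (H3).

If $i\notin J$, the evader can keep all the $x_j$, $j\in J$, constant by choosing $a_i=1$. Hence $u_j=(x_j-y_j)_+$ and every proper $J$ decomposes. The full team, however, can reduce $\sum_j(x_j-y_j)$ at rate $m+1$. When all the gaps equal $1$, it captures by time $m/(m+1)<1$.

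We have not determined how many pursuers must be tested for other nonsmooth velocity sets, such as boxes.

**A control shared between the targets.** Let $z=(\xi,s)\in\mathbb R^2\times\mathbb R$ and
$$\dot\xi=a-b,\qquad\dot s=|b|-2,\qquad|a|\le1,\quad|b|\le1 .$$
The velocity set of the $a$-player is a disc, but a single control $b$ now serves all the targets. In polar coordinates $(\rho,\vartheta)$ for $\xi$, put
$$g_j(\xi)=\rho\,\gamma_j(\vartheta),\qquad\gamma_j(\vartheta)=\frac{2m}{\pi}\operatorname{dist}\Big(\vartheta,\frac{2\pi j}{m}+2\pi\mathbb Z\Big)-3,\qquad\mathcal T_j=\{s+g_j(\xi)\le0\}.$$
Let $g_J$ and $\gamma_J$ denote the minima over $j\in J$. Direct calculation gives $F(z,(p,1))=(1-|p|)_+$. So $s+g_J$ is a subsolution provided that all supergradients of $g_J$ have norm at least $1$.

This is the case for every proper $J$. Where $\rho>0$ and $\gamma_J$ is differentiable, the angular component is $\pm2m/\pi$. At a local minimum of $\gamma_J$ there is no supergradient. At a local maximum, the radial component $\gamma_J(\vartheta)$ is an odd integer. At the origin, the bound follows from $\gamma_J(2\pi i/m)\ge1$ for $i\notin J$.

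Lemma 2.1 now gives $u_J\ge(s+g_J)_+$ for proper $J$. Equality holds, because by copying $a(\cdot)$ with a short delay the $b$-player keeps $\xi$ almost constant while $\dot s\le-1$. Thus (H2) holds and every proper $J$ decomposes.

For the full index set, $\gamma_J\le-1$. So $(0,1)$ is a supergradient of $\bar u_J$ at each point $(0,s)$ with $s>0$, and there $F=1$. By (2), the full family does not decompose.

For $C^1$ values, Carathéodory's theorem applied to (E) shows that it is enough to test $n+1$ targets at a time. In this example $n=3$ and $m$ is arbitrary, so no such bound holds for Lipschitz values in general games.

## Appendix: Proof of Lemma 2.1

We use the known method of aiming along the gradient of a quadratic regularization (cf. [4]). We may assume that $z_0\in\Omega_J$. Put $\theta=w(z_0)$.

Take a compact set $Q\subset\Omega_J$ and a compact neighbourhood $Q'\subset\Omega_J$ of $Q$. Let $L$ be a Lipschitz constant for $w$ on $Q'$. For small $\kappa>0$ define
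$$w^\kappa(z)=\max_{z'\in Q'}\Big\{w(z')-\frac{|z-z'|^2}{2\kappa}\Big\}.$$
Below, $C$ denotes constants independent of $\kappa$.

For $z\in Q$, a maximizer $z'$ satisfies $|z'-z|\le2L\kappa$, and so lies in the interior of $Q'$. Hence $|w^\kappa-w|\le C\kappa$ on $Q$. Moreover $p=(z'-z)/\kappa$ belongs to $D^+w(z')$ and $|p|\le2L$. It follows that $F(z,p)\le C\kappa$. We also have, for all $\tilde z$,
$$w^\kappa(\tilde z)\ge w^\kappa(z)+p\cdot(\tilde z-z)-\frac{|\tilde z-z|^2}{2\kappa}.$$

Starting from $z$, let the $a$-player answer $b(t)$ by a maximizer of $p\cdot f(z,\cdot,b(t))$, selected as a Borel function of $b(t)$. The preceding estimates give
$$w^\kappa(z(t))\ge w^\kappa(z)-(1+C\kappa)t\quad\text{for }0\le t\le\kappa^2 .$$
Repeat this rule at intervals of length $\kappa^2$. For as long as the state remains in $Q$, and for a duration of at most $\theta$, the quantity $w(z(t))+t$ then falls at most $C\kappa$ below its starting value.

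Now exhaust $\Omega_J$ by compact sets $Q_k\subset\operatorname{int}Q_{k+1}$, with $z_0\in\operatorname{int}Q_1$. For $k=1,2,\dots$ in turn, use the rule for $Q_k$, with loss at most $2^{-k}\varepsilon$, until the state first leaves $\operatorname{int}Q_k$. Let $\tau$ be the exit time from $\Omega_J$, and use a constant control after time $\min\{\tau,\theta\}$. This strategy is non-anticipative, and it ensures that
$$w(z(t))\ge\theta-t-\varepsilon\quad\text{for }t<\min\{\tau,\theta\}.$$
If $\tau\le\theta$, letting $t\uparrow\tau$ shows that $\tau\ge\theta-\varepsilon$. So in every case the inequality holds for $t<\theta-\varepsilon$. For larger $t$ it holds because $w\ge0$. Since $\tau\ge\theta-\varepsilon$ for every $b(\cdot)$, and $\varepsilon$ is arbitrary, $u_J(z_0)\ge w(z_0)$. ∎
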